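# A short proof of asymptotic equivalence for non-crossing quantile regression

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Linear quantile regression under non-crossing constraints is asymptotically equivalent to classical quantile regression when the spacing of the quantile levels is of larger order than $n^{-1/2}$. The original proof rests on a uniform Bahadur representation. A self-contained proof is given here, using one inequality for the check function, symmetrization and Doob's inequality. It assumes independent responses, a linear quantile model, and continuous densities that are positive and bounded at the relevant quantiles on the region of interest. The covariates may be unbounded, but must have bounded empirical second moments and be uniformly nondegenerate on some bounded set. This makes precise the original design condition, which is shown to be insufficient if read literally. The proof also bounds the probability that the two estimators differ.

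*Some key words:* Crossing quantile curves; Cutting plane; Maximal inequality; Quantile regression; Uniform consistency.

## 1. INTRODUCTION

Regression quantiles fitted one level at a time need not be ordered. Bondell, Reich, and Wang (2010) proposed to fit them jointly, with the ordering imposed on a bounded region of covariate values. Their main result, Theorem 1 of that paper, states that the constraint has no effect on the asymptotic distribution, provided that the smallest gap $\delta$ between levels satisfies $n^{1/2}\delta\to\infty$. Neighboring true quantiles are at least a multiple of $\delta$ apart, while the classical estimates have errors of order $n^{-1/2}$, so the constraint is eventually inactive. Ando, Hoshino, and Tsay (2026) use a similar reduction for vector autoregressions.

However, the errors must be small at all levels at once, and this is the difficult step. Consider an equally spaced grid with $\delta=n^{-1/2}\log\log n$. Even a Gaussian tail bound at each level, summed over the grid, gives a quantity of order $\delta^{-1}\exp(-cn\delta^2)$, which diverges. Bondell et al. (2010) obtain the uniformity by appeal to a uniform Bahadur representation, following the work of Neocleous and Portnoy (2008) on the monotonicity of interpolated regression quantiles.

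Several other routes to the uniform rate are available. Angrist, Chernozhukov, and Fernández-Val (2006) use Donsker classes. Chao, Volgushev, and Cheng (2017) and Belloni et al. (2019) use entropy bounds for processes indexed by both the level and the coefficient vector. For a single level, the convexity method of Pollard (1991) is much shorter, but Hjort and Pollard (1993, sec. 3B) remark that it does not easily give uniformity in the level. Kato (2009) supplied that extension, and his is the simplest earlier route known to us. It combines a quadratic approximation of the objective function, uniform in the level, with a theorem on processes of minimizers. All of these approaches also identify the limiting distribution, which is more than the equivalence requires.

In this paper, the classical estimator is enclosed directly by $2(p+1)$ half-spaces, where $p$ is the number of covariates. The device is to perturb the quantile level of each observation instead of the regression coefficients. The resulting score has a mean that is exactly linear in the perturbation, so there is no expansion and no remainder to control. Only finitely many perturbations are needed, and for each of them the score is a partial sum process in the level. No preliminary consistency, covering argument, stochastic equicontinuity or argmin theorem is used.

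Some ingredients are well known. The reduction to an inactive constraint is that of Bondell et al. (2010). Locating an estimator through the monotonicity of its score goes back at least to Jurečková (1977), and enclosing a convex minimizer by half-spaces is the cutting-plane idea of Kelley (1960). Writing the responses in terms of uniform variables is standard (Koenker, 2005), as is the monotonicity of the indicators in the level; see, for example, Chen et al. (2026). The maximal inequality is a second-moment form of the symmetrization argument of Marcus and Zinn (1984). We have not found the level perturbation, or the resulting inequality (7), in earlier work.

## 2. EQUIVALENCE OF THE CONSTRAINED AND CLASSICAL ESTIMATORS

### 2·1. *The two estimators*

Let $y_1,\ldots,y_n$ be independent responses at nonrandom covariate values $x_1,\ldots,x_n\in R^p$, which may depend on $n$. Write $z=(1,x^T)^T$ and $k=p+1$, and let $\|\cdot\|$ be the Euclidean norm. The region of interest $\mathcal D\subset R^p$ is a fixed bounded set with nonempty interior, such as the cube $[0,1]^p$ used by Bondell et al. (2010). The $x_i$ need not lie in $\mathcal D$.

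Fix $0<\varepsilon<1/2$ and take levels $\varepsilon\le\tau_1<\cdots<\tau_q\le1-\varepsilon$, with smallest gap $\delta=\min_t(\tau_{t+1}-\tau_t)$. The levels and their number $q\ge2$ may change with $n$. With $\rho_\tau(r)=\max\{\tau r,(\tau-1)r\}$, the classical estimator $\tilde\beta(\tau)$ stacks the vectors

$$\tilde\beta_{\tau_t}\in\operatorname{argmin}_\beta\sum_{i=1}^n\rho_{\tau_t}(y_i-z_i^T\beta)\qquad(t=1,\ldots,q).\tag{1}$$

The constrained estimator $\hat\beta(\tau)$ minimizes

$$\sum_{t=1}^q w(\tau_t)\sum_{i=1}^n\rho_{\tau_t}(y_i-z_i^T\beta_{\tau_t})\quad\text{subject to } z^T\beta_{\tau_1}\le\cdots\le z^T\beta_{\tau_q}\text{ for all }x\in\mathcal D.\tag{2}$$

For positive weights, $\tilde\beta(\tau)$ solves (2) whenever it is feasible. As in the original formulation, $\hat\beta(\tau)$ is then taken to equal $\tilde\beta(\tau)$. Apart from this convention, any measurable choice of minimizers is allowed.

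### 2·2. *Asymptotic properties*

The linear quantile model is

$$F^{-1}_{Y_i|x}(s)=z^T\beta^0_s\qquad(0<s<1),\tag{3}$$

for $x\in\mathcal D$ and at the design points, where the function $\beta^0$ does not depend on $n$. Let $\beta^0(\tau)$ stack its values at $\tau_1,\ldots,\tau_q$. The conditions below are numbered to match those of Bondell et al. (2010).

1. Every weight $w(\tau_t)$ is positive.
2. The sequence $n^{-1}\sum_i\|z_i\|^2$ is bounded and, for some $R<\infty$, the smallest eigenvalue of $n^{-1}\sum_i z_iz_i^TI(\|z_i\|\le R)$ is bounded away from zero for large $n$.
3. For $x\in\mathcal D$, each $F_{Y_i|x}$ has a continuous density $f_{Y_i|x}$.
4. There is a constant $b$ such that $0<f_{Y_i|x}\{F^{-1}_{Y_i|x}(s)\}\le b$ for all $i$, all $x\in\mathcal D$ and all $\varepsilon\le s\le1-\varepsilon$.

Conditions 3 and 4 are weaker than the originals, which also require a bounded derivative and a uniform lower bound for the densities.

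The original Condition 2 says only that $n^{-1}\sum_i x_ix_i^T$ is positive definite. Some uniformity in $n$ has to be understood, since otherwise the theorem is false; see §3·2. For bounded covariates, the version above is the usual requirement that the eigenvalues of $n^{-1}\sum_i z_iz_i^T$ stay away from zero. The same is true whenever $n^{-1}\sum_i\|z_i\|^{2+\nu}$ is bounded for some $\nu>0$, because truncation then changes the matrix by $O(R^{-\nu})$. By the strong law, Condition 2 also holds almost surely for independent and identically distributed covariates with $E(zz^T)$ finite and nonsingular.

THEOREM 1. *Under model (3) and Conditions 1–4, there are constants $C$ and $n_0$, not depending on the levels or the weights, such that*

$$P\{\hat\beta(\tau)\ne\tilde\beta(\tau)\}\le\frac{C}{n\delta^2}\qquad(n\ge n_0).$$

*In particular, if $n^{1/2}\delta\to\infty$, then*

$$\sup_{u\in R^{kq}}\left|P\left[n^{1/2}\{\hat\beta(\tau)-\beta^0(\tau)\}\le u\right]-P\left[n^{1/2}\{\tilde\beta(\tau)-\beta^0(\tau)\}\le u\right]\right|\to0.\tag{4}$$

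Statement (4) is the conclusion of Bondell et al. (2010, Theorem 1), under the same spacing condition.

### 2·3. *Enclosing the classical estimator*

Theorem 1 follows from a finite-sample bound in which the number of levels plays no part. Let $Q_i$ denote the quantile function of $y_i$.

THEOREM 2. *Let the $y_i$ be independent, with $Q_i(\tau_t)=z_i^T\beta^0_{\tau_t}$ for all $i$ and $t$. Suppose that $0<\eta<\min(\tau_1,1-\tau_q)$ and $a_1,\ldots,a_n\ge0$ satisfy, for all $i$ and $t$,*

$$a_i|Q_i(s)-Q_i(\tau_t)|\le|s-\tau_t|\quad\text{whenever }|s-\tau_t|\le\eta,\tag{5}$$

*and that $H=n^{-1}\sum_i a_iz_iz_i^T$ has smallest eigenvalue $\lambda>0$. Put $K=n^{-1}\sum_i\|z_i\|^2$, and let $h>0$ satisfy $h\max_i a_i\|z_i\|\le\eta$. Then, with probability at least $1-64k(2k+1)K/(n\lambda^2h^2)$, all solutions of (1) satisfy*

$$\max_t\|\tilde\beta_{\tau_t}-\beta^0_{\tau_t}\|\le4k^{1/2}h.$$

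The number $a_i$ plays the role of a lower bound for the density of $y_i$, and may be set to zero when no bound is available.

The proof writes $y_i=Q_i(U_i)$, with $U_i$ uniform on $(0,1)$, and uses the perturbed score

$$S_t(v)=n^{-1}\sum_{i=1}^n z_i\left\{I(U_i\le\tau_t+a_iz_i^Tv)-\tau_t\right\}\qquad(\|v\|\le h),\tag{6}$$

whose mean is $Hv$ at every level. It will be shown that the error $d=\tilde\beta_{\tau_t}-\beta^0_{\tau_t}$ always lies in the half-space

$$d^TS_t(v)\le v^T\{S_t(v)-S_t(0)\}.\tag{7}$$

Choosing $v$ so that $Hv$ points along each coordinate axis, in both directions, then bounds $d$.

## 3. EXTENSION TO OTHER MODELS AND DESIGNS

### 3·1. *Linearity at the fitted levels only*

Theorem 2 uses linearity only at $\tau_1,\ldots,\tau_q$, and does not require the covariates to be truncated. This gives a variant of Theorem 1.

COROLLARY 1. *Assume (3) only for $s=\tau_1,\ldots,\tau_q$, together with Conditions 1, 3 and 4. Suppose that $\eta$ and $a_i$, possibly depending on $n$, are as in Theorem 2, with $K$ and $1/\lambda$ bounded and $\max_i a_i\|z_i\|=o(n^{1/2}\eta)$. If $n^{1/2}\delta\to\infty$, then (4) holds.*

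Two cases follow on taking every $a_i$ equal to a constant $a>0$.

First, let $x_1,x_2,\ldots$ be a single sequence for which $n^{-1}\sum_i z_iz_i^T$ has a positive definite limit, so that $\max_i\|z_i\|=o(n^{1/2})$. It then suffices that the $y_i$ have continuous densities that are at least $a$ at all quantiles in a fixed neighborhood of $[\varepsilon,1-\varepsilon]$.

Second, let the design lie in $\mathcal D$ and satisfy Condition 2, with the lower bound $a$ assumed only on $[\varepsilon,1-\varepsilon]$, as in the original Condition 4. The corollary then applies with $\eta=\min(\tau_1-\varepsilon,1-\varepsilon-\tau_q)$, provided that $n^{1/2}\eta\to\infty$. No such margin is needed in Theorem 1.

### 3·2. *The need for a design condition*

Positive definiteness alone does not give (4), even when it persists in the limit.

*Example 1:* Let $p=1$, $\mathcal D=[0,1]$, $\tau_1=1/3$ and $\tau_2=3/4$, with equal weights. Take $x_1=x_2=-m$ and $x_i=0$ for $i>2$, where either $m=2$ or $m=(n/2)^{1/2}$. Let $y_i=(1-x_i/2)\zeta_i$, with the $\zeta_i$ independent and standard normal.

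The linear model holds for $x\le1$, and the four conditions of Bondell et al. (2010) hold as printed. For the second choice of $m$, the matrix $n^{-1}\sum_i z_iz_i^T$ even tends to the identity. Nevertheless, only two observations carry information about the slope, and the Appendix shows that, for either choice, the difference in (4) fails to vanish at a fixed $u$. The example is not used in the proofs of the theorems.

## APPENDIX

### *Proof of Theorem 1*

By Conditions 3 and 4 and the inverse function theorem, for each $x\in\mathcal D$ the function $F^{-1}_{Y_i|x}$ is continuously differentiable on an open interval containing $[\varepsilon,1-\varepsilon]$. Its derivative is at least $1/b$ on $[\varepsilon,1-\varepsilon]$, so

$$z^T(\beta^0_{\tau_{t+1}}-\beta^0_{\tau_t})\ge\delta/b\qquad(x\in\mathcal D).\tag{A1}$$

By (3), $\beta^0_s$ is a fixed linear function of the $s$th quantiles at $k$ affinely independent points of $\mathcal D$. It is therefore Lipschitz in $s$, with some constant $L>0$, on $[\varepsilon-\eta,1-\varepsilon+\eta]$ for some $0<\eta<\varepsilon$. Hence (5) holds with $a_i=I(\|z_i\|\le R)/(LR)$. For this choice $a_i\|z_i\|\le1/L$, and Condition 2 bounds $K$ and $1/\lambda$ for large $n$.

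Let $M=\sup_{x\in\mathcal D}\|z\|$, and apply Theorem 2, proved next, with $h=\delta\min\{L\eta,(8k^{1/2}Mb)^{-1}\}$. This value is admissible because $\delta\le1$. With probability at least $1-C/(n\delta^2)$,

$$z^T(\tilde\beta_{\tau_{t+1}}-\tilde\beta_{\tau_t})\ge\delta/b-8k^{1/2}Mh\ge0\qquad(x\in\mathcal D;\ t=1,\ldots,q-1).\tag{A2}$$

On this event $\tilde\beta(\tau)$ is feasible in (2), so $\hat\beta(\tau)=\tilde\beta(\tau)$. Finally, the supremum in (4) is at most $P\{\hat\beta(\tau)\ne\tilde\beta(\tau)\}$. $\square$

### *Proof of Theorem 2*

The claim concerns only the law of the responses, so take $y_i=Q_i(U_i)$ with the $U_i$ independent and uniform on $(0,1)$. For $\|v\|\le h$ we have $|a_iz_i^Tv|\le\eta$. The perturbed levels in (6) therefore lie in $(0,1)$, and $E\{S_t(v)\}=Hv$.

*Step 1: the half-spaces.* Fix $t$, a solution of (1) with error $d$, and $v$ with $\|v\|\le h$. Write

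$$r_i=Q_i(U_i)-Q_i(\tau_t),\qquad J_i=I(U_i\le\tau_t+a_iz_i^Tv),\qquad J_i^0=I(U_i\le\tau_t).$$

By definition, $\rho_{\tau_t}(r)\ge(\tau_t-J_i)r$ for every $r$. Since $Q_i$ is nondecreasing, $\rho_{\tau_t}(r_i)=(\tau_t-J_i^0)r_i$. Thus

$$\begin{aligned}\rho_{\tau_t}(r_i-z_i^Td)-\rho_{\tau_t}(r_i)&\ge(J_i-\tau_t)z_i^Td-(J_i-J_i^0)r_i\\&\ge(J_i-\tau_t)z_i^Td-(J_i-J_i^0)z_i^Tv.\end{aligned}$$

To check the second line, suppose that $J_i\ne J_i^0$. Then $a_i>0$, the difference $J_i-J_i^0$ is the sign of $z_i^Tv$, and $|U_i-\tau_t|\le a_i|z_i^Tv|$. Hence $|r_i|\le|z_i^Tv|$ by (5), as required.

The average of the left-hand side over $i$ is at most zero, because $\beta^0_{\tau_t}+d$ solves (1). This proves (7).

*Step 2: all levels at once.* Fix $v$ with $\|v\|\le h$ and put $V_i=U_i-a_iz_i^Tv$, so that

$$n\{S_t(v)-Hv\}=\sum_i z_i\{I(V_i\le\tau_t)-P(V_i\le\tau_t)\}.$$

Let $(V_i')$ be an independent copy of $(V_i)$, and let $\xi_1,\ldots,\xi_n$ be independent symmetric signs, independent of both. Then

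$$\begin{aligned}n^2E\max_t\|S_t(v)-Hv\|^2&\le E\max_t\Big\|\sum_i\xi_iz_i\{I(V_i\le\tau_t)-I(V_i'\le\tau_t)\}\Big\|^2\\&\le4E\max_t\Big\|\sum_i\xi_iz_iI(V_i\le\tau_t)\Big\|^2\\&\le16\sum_i\|z_i\|^2=16nK.\end{aligned}\tag{A3}$$

The first line uses Jensen's inequality and the fact that exchanging $V_i$ with $V_i'$ preserves the joint law. The second uses the triangle inequality. For the third, condition on the $V_i$ and relabel them in increasing order. Each sum is then one of the partial sums $T_j=\sum_{i\le j}\xi_iz_i$, which form a martingale. Doob's inequality, applied to each coordinate, gives $E\max_j\|T_j\|^2\le4E\|T_n\|^2=4\sum_i\|z_i\|^2$.

*Step 3: the enclosure.* Let $e_1,\ldots,e_k$ be the coordinate vectors, and put $\gamma=\lambda h/(2k^{1/2})$. Consider the $2k+1$ vectors $v=0$ and $v=\pm\lambda hH^{-1}e_j$, all of norm at most $h$. By (A3) and Markov's inequality, $\|S_t(v)-Hv\|\le\gamma$ for all these $v$ and all $t$, except on an event of probability at most

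$$(2k+1)\frac{16K}{n\gamma^2}=\frac{64k(2k+1)K}{n\lambda^2h^2}.$$

Outside this event, take any $t$ and any solution of (1), with error $d$. Choose $j$ and the sign so that $d^THv=\lambda h\max_j|d_j|\ge2\gamma\|d\|$. By (7),

$$\gamma\|d\|\le d^TS_t(v)\le v^T\{S_t(v)-S_t(0)\}\le h(\lambda h+2\gamma)\le2\lambda h^2.$$

Hence $\|d\|\le4k^{1/2}h$. $\square$

### *Proof of Corollary 1*

Inequality (A1) uses linearity only at the fitted levels. Apply Theorem 2 with $h=\min\{\delta/(8k^{1/2}Mb),\ \eta/\max_i(a_i\|z_i\|)\}$. Since $nh^2\to\infty$, (A2) holds with probability tending to one. $\square$

### *Verification of Example 1*

Let $\kappa_t$ be the standard normal $\tau_t$th quantile. Describe the $t$th line by its value $\alpha_t$ at $x=0$ and its value $(1+m/2)\theta_t$ at $x=-m$. The true line has $\alpha_t=\theta_t=\kappa_t$, and the objective function is

$$\sum_{t=1}^2\sum_{i>2}\rho_{\tau_t}(\zeta_i-\alpha_t)+(1+m/2)\sum_{t=1}^2\sum_{i\le2}\rho_{\tau_t}(\zeta_i-\theta_t).$$

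The constraints at $x=0$ and $x=1$ are $\alpha_1\le\alpha_2$ and $\theta_2-\theta_1\le g(\alpha_2-\alpha_1)$, where $g=2(m+1)/(m+2)<2$.

Omit the first constraint for the moment. A change in $\alpha_t$ can be offset in the second constraint by changing $\theta_t$ by $g$ times as much. Minimizing the second double sum over $\theta$ therefore leaves a function of $\alpha$ with Lipschitz constant $O(m)=O(n^{1/2})$. At any minimizer, the number of $\zeta_i$ below $\hat\alpha_t$ is consequently $n\tau_t+O(n^{1/2})$. It follows that the omitted constraint holds for large $n$, and that $\hat\alpha_t=\kappa_t+O_p(n^{-1/2})$. The classical intercepts are sample quantiles and have the same rate.

Let $\zeta_-<\zeta_+$ be the ordered values of $\zeta_1$ and $\zeta_2$. The classical solution is $\tilde\theta_1=\zeta_-$, $\tilde\theta_2=\zeta_+$. Between these values, and apart from the factor $1+m/2$, raising $\theta_1$ costs $1/3$ per unit and lowering $\theta_2$ costs $1/2$. Hence

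$$\hat\theta_1=\max\{\zeta_-,\ \zeta_+-g(\hat\alpha_2-\hat\alpha_1)\},\qquad\hat\theta_2=\zeta_+.$$

A fitted slope is at most the true slope exactly when $\theta_t-\kappa_t\ge(\alpha_t-\kappa_t)/(1+m/2)$, and the right-hand side is $o_p(1)$ for both estimators. For the classical estimator, the probability that this happens at both levels tends to $\pi_0=P(\zeta_->\kappa_1,\ \zeta_+>\kappa_2)$. For the constrained estimator its lower limit is at least $\pi_0+\pi_1$, where

$$\pi_1=P(\zeta_-<\kappa_1,\ \zeta_+>2\kappa_2-\kappa_1)>0.$$

Choose $B$ so that $P\{\max_t n^{1/2}(\hat\alpha_t-\kappa_t)>B\}\le\pi_1/2$ for large $n$. At $u=(B,0,B,0)^T$, the difference in (4) then has lower limit at least $\pi_1/2$. $\square$
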